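# The Price of Keeping Two Covariates Optimally Balanced: Nearly Tight Time Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an observational study, control samples are selected so that their nominal covariates are distributed like those of $n$ treatment samples. Hochbaum and Rao showed that network flows minimize the imbalance on two covariates. We ask how well further covariates can be balanced by a selection that remains optimal on these two. Let each further covariate have at most $k$ levels, allow an additive error $\varepsilon n$ in their average imbalance, and put $\tau=k/\varepsilon^2$.

Under the Exponential Time Hypothesis (ETH), we prove that this requires time $2^{\tau/\operatorname{polylog}\tau}$, even when some selection balances every covariate perfectly. We give a deterministic algorithm with the nearly matching running time $(n')^{O(\tau\log^3\tau)}P^{O(1)}$, for $n'$ control samples and $P$ covariates. In particular, suppose the further covariates are binary and $n'$ and $P$ are polynomial in $n$. Then under ETH the time needed for error $n^{1-a}$ is $\exp(n^{2a\pm o(1)})$, for every fixed $0<a\le 1/2$.

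## 1 Introduction

An observational study compares a treatment group with a *selection* of equally many samples from a control group. Every nominal covariate divides the samples into *levels*. A covariate is in *fine balance* [2] if each of its levels contains as many selected samples as treatment samples. The *min-imbalance* problem asks for a selection that minimizes the total violation of this requirement [1, 3].

Hochbaum and Rao [1] solve the problem for $P=2$ covariates by a minimum cost flow or by a maximum flow. They also prove it NP-hard for $P\ge3$. Their method can still be applied to the two most important covariates, and it usually leaves many optimal selections. The natural improvement is to choose, among these, one that approximately balances the other covariates. We study the time this improvement requires.

The resulting problem has two stages, like the Matching-Balance problem of [1]. The first stage minimizes the imbalance on covariates 1 and 2, which may have any number of levels. The second stage minimizes the average imbalance on covariates $3,\dots,P$ over all first-stage optimal selections. For $n$ treatment samples this average lies between $0$ and $2n$. An *$\varepsilon$-solution* is optimal for the first stage and within $\varepsilon n$ of optimal for the second.

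To see the difficulty, view the control samples as edges between the levels of covariates 1 and 2. Suppose they form one cycle of length $2n$, with one treatment sample per level. The first-stage optimal selections are then the two perfect matchings of the cycle. Let a binary third covariate record the matching to which a control sample belongs, and let it divide the treatment group evenly. The linear programming relaxation has imbalance $0$, while both selections have imbalance $n$. So rounding the relaxation with small error requires giving up first-stage optimality.

The rounding methods for matchings with side constraints do give it up. Those of Arora, Frieze and Kaplan [4], Chekuri, Vondrák and Zenklusen [5], Grandoni et al. [6] and Bansal [7] leave some nodes unmatched. Recently Balasubramanian, Kalyanasundaram and Velauthapillai [8] rounded colored bipartite $b$-matchings with logarithmic loss per color. If three covariates can be finely balanced and the third has $k$ levels, their result gives total imbalance $O(k\log n')$ in polynomial time, for $n'$ control samples. The algebraic method for exact matching [9] keeps the matching perfect, but its exponent grows with the number of side constraints, and hence with $P$. See also [10] for a single constraint.

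In the covariate literature, Pimentel et al. [11] balance nested covariates in order of priority. Sauppe, Jacobson and Sewell [12] give complexity and approximation results for related selection models. Hochbaum, Levin and Rao [13] show that minimum distance matching under fine balance on two covariates is NP-hard. None of the works above determines how the running time of the two-stage problem must depend on $\varepsilon$.

Let covariates $3,\dots,P$ have at most $k\ge2$ levels each, and let $\tau=k/\varepsilon^2$. Our contributions are as follows.

- **A lower bound.** Under ETH, finding an $\varepsilon$-solution requires time $2^{\tau/\operatorname{polylog}\tau}$. The reduction works for all $k$ and all sufficiently small $\varepsilon$ with $\tau\le n$, and uses $O(\varepsilon^{-4})$ covariates.
- **Limits on polynomial time.** Under ETH, for any $\delta>0$, no polynomial algorithm attains error $n/(\log n)^{1/2+\delta}$ for $k=2$. None attains error $o(n)$ for $P=3$ and $k\le(\log n)^{1+\delta}$.
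- **A nearly matching algorithm.** An $\varepsilon$-solution is found deterministically in time $(n')^{O(\tau\log^3\tau)}P^{O(1)}$. This exponent exceeds that of the lower bound by a factor $\log n'\cdot\operatorname{polylog}\tau$.
- **A threshold for the first stage.** The lower bound persists if the first-stage imbalance may exceed its minimum by a small multiple of $\tau$. With a large multiple of $\tau$, second-stage error $\varepsilon n+O(\tau)$ is attained in polynomial time.

The reduction represents a Boolean variable by a cycle, as in the classical reduction to 3-dimensional matching [14]. It amplifies the gap by signed sums, an idea of Charikar, Newman and Nikolov [15].

The main work is to show that the resulting exponent is right. This rests on Lemma 4: if a circulation has negative cost and no short cycle does, then the circulation has a sparse cut. The proof uses region growing [16], in the two-sided form used for directed graphs [17]. Region growing has also been combined with negative costs for shortest paths [18]. The algorithm follows the round-or-cut pattern [19], and charges cuts to their smaller sides as in expander decompositions [20].

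**Paper overview:** Section 2 gives notation and the results we cite. Section 3 proves the lower bound. Section 4 describes the first-stage optimal selections as flows, Section 5 proves the lemma on sparse cuts, and Section 6 gives the algorithm. Section 7 concludes. Appendix A treats the relaxed first stage.

## 2 Preliminaries and notations

We use the notation of [1]. There are $n$ treatment samples, $n'\ge n$ control samples and $P\ge3$ covariates. Level $i$ of covariate $p$ contains $\ell_{p,i}$ treatment samples and the set $L'_{p,i}$ of control samples. A selection is a set $S$ of $n$ control samples. Write
$$dis(S,p,i)=|S\cap L'_{p,i}|-\ell_{p,i},\qquad IM_p(S)=\sum_i|dis(S,p,i)|.$$
The objectives of the two stages are
$$IM_{1,2}(S)=IM_1(S)+IM_2(S),\qquad \overline{IM}(S)=\frac1{P-2}\sum_{p=3}^P IM_p(S).$$

Let $OPT_1$ be the minimum of $IM_{1,2}$. Let $OPT_2$ be the minimum of $\overline{IM}$ over the selections attaining $OPT_1$. For rational $0<\varepsilon\le1$, an $\varepsilon$-solution is a selection with
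$$IM_{1,2}(S)=OPT_1,\qquad \overline{IM}(S)\le OPT_2+\varepsilon n .$$
Throughout, $k\ge2$ bounds the number of levels of each covariate $p\ge3$, and $\tau=k/\varepsilon^2\ge2$.

We use standard facts on network flows [21] and the following results.

**(F1)** ETH implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided deterministically in time $2^{o(s)}$ [22].

**(F2)** There are constants $C,\Delta\ge1$, a rational $0<\rho\le1$, and a polynomial-time map on 3-CNF formulas with the following properties [23, 24].

- A formula with $s\ge4$ clauses is mapped to one with at most $s(\log_2s)^C$ clauses.
- In the image, each clause has three literal occurrences and each variable occurs at most $\Delta$ times.
- If the input is satisfiable, so is the image. Otherwise every assignment violates at least a fraction $\rho$ of the image's clauses.

**(F3)** One can construct in polynomial time a list $\Omega$ of $O(r^2)$ vectors in $\{\pm1\}^r$ such that the coordinates of a uniformly chosen member are unbiased and 4-wise independent [25].

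**(F4)** Convex quadratic programs with rational data are solvable exactly in polynomial time [26].

For $\sigma$ uniform in $\Omega$ and $Z=\sum_i\sigma_iy_i$, we have $\mathbb EZ^2=\|y\|_2^2$ and $\mathbb EZ^4\le3\|y\|_2^4$. Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence, as in [27],
$$\mathbb E|Z|\ \ge\ \|y\|_2/\sqrt3\ \ge\ \|y\|_1/\sqrt{3r}. \tag{1}$$
For $r=1$ we let $\Omega$ consist of the single vector $(+1)$, and (1) still holds.

## 3 A lower bound for $P\ge3$

Fix the constants $\varepsilon_0=\rho/20$ and $c=\rho\varepsilon_0^2/(24\Delta)$. We are given a 3-CNF formula $\varphi$ with $s\ge4$ clauses, and parameters $n,k,\varepsilon$ with
$$5\mid n,\qquad k\ge2,\qquad \varepsilon\le\varepsilon_0,\qquad s(\log_2s)^C\le c\tau,\qquad \tau\le n. \tag{2}$$
Put $q=\lfloor k/2\rfloor$ and $r=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$. Then $\varepsilon_0^2\tau/6\le qr\le\varepsilon_0^2\tau/2\le n/5$.

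**Equations.** Apply (F2) to $\varphi$. The result has at most $qr$ clauses. Take copies of it on disjoint variables, so that the total number $m$ of clauses satisfies $qr/2\le m\le qr$.

Add two new variables to each clause, and replace the clause by the equation "exactly three of these five literal occurrences are true." The new variables can be set to satisfy the equation exactly when the clause is satisfied. So the system is satisfiable if $\varphi$ is. Otherwise every assignment violates at least $\rho m$ equations.

Divide the equations into $q$ groups of at most $r$ each. Choose integers $R_e\in\{\lfloor n/(5m)\rfloor,\lceil n/(5m)\rceil\}$, one for each equation $e$, with sum $n/5$. Then $R_e\ge n/(10m)$.

**Samples.** Create $R_e$ *positions* for each of the five occurrences in equation $e$. This gives $n$ positions. At position $t$ place one treatment sample and two control samples $T_t$ and $F_t$. These stand for the values true and false of the variable in that occurrence.

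Call a control sample *positive* if its value makes the literal true, and *negative* otherwise. Among the $5R_e$ treatment samples of equation $e$, call any $3R_e$ positive and the rest negative.

**Covariates 1 and 2.** Each has one level per position. Order the positions of each variable cyclically, and write $t+1$ for the successor of $t$. The treatment sample at $t$ and the control sample $T_t$ have levels $(t,t)$. The control sample $F_t$ has levels $(t,t+1)$.

**The other covariates.** There is one for each $\sigma\in\Omega$, with levels $(j,+1)$ and $(j,-1)$ for $j=1,\dots,q$. A sample of the $i$th equation of group $j$ has level $(j,\sigma_i)$ if it is positive, and level $(j,-\sigma_i)$ if it is negative.

**Theorem 1.** *Under (2), this instance is constructed in time polynomial in $n$. It has $n'=2n$ and $P=O(\varepsilon^{-4})$, with $P=3$ if $\varepsilon=\varepsilon_0$. Moreover:*

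*(a) If $\varphi$ is satisfiable, some selection finely balances all covariates.*

*(b) If $\varphi$ is unsatisfiable, every selection with $IM_{1,2}(S)\le c\tau$ has $\overline{IM}(S)>\varepsilon n$.*

*Proof.* The size bounds follow from (F3).

For (a), take a solution of the equations, and select at each position the control sample that agrees with it. Each level of covariates 1 and 2 receives one selected sample. Each equation receives $3R_e$ positive and $2R_e$ negative selected samples, so the other covariates are finely balanced too.

For (b), call a variable *broken* if one of its positions has nonzero discrepancy under covariate 1 or 2. At most $c\tau$ variables are broken. For an unbroken variable, $S$ contains exactly one of $T_t,F_t$ and exactly one of $T_t,F_{t-1}$, at every position $t$ of the variable. So $S$ takes $T_t$ at all of these positions, or $F_t$ at all of them. This gives the variable a value. Give the broken variables arbitrary values.

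At least $\rho m$ equations are violated. At most $\Delta c\tau\le\rho m/2$ equations contain a broken variable, since $m\ge\varepsilon_0^2\tau/12$. For each equation put
$$y_e=\#\{\text{selected positive samples of }e\}-\#\{\text{selected negative samples of }e\}-R_e .$$
If $e$ has no broken variable and has $u$ true occurrences, then $y_e=2R_e(u-3)$. Hence
$$\sum_e|y_e|\ \ge\ \frac{\rho m}2\cdot\frac n{5m}=\frac{\rho n}{10}.$$

Write $y_{j,i}$ for the value belonging to the $i$th equation of group $j$, or $0$ if there is no such equation. Under covariate $\sigma$, the discrepancies at levels $(j,+1)$ and $(j,-1)$ differ by $\sum_i\sigma_iy_{j,i}$. By (1),
$$\overline{IM}(S)\ \ge\ \sum_{j=1}^q\mathbb E_\sigma\Big|\sum_i\sigma_iy_{j,i}\Big|\ \ge\ \frac{\rho n}{10\sqrt{3r}}\ >\ \frac{\varepsilon_0n}{\sqrt r}\ \ge\ \varepsilon n.\qquad\square$$

**Corollary 1.** *Assume ETH and fix $\delta>0$. None of the following deterministic algorithms for $\varepsilon$-solutions exists.*

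*(i) One with running time $2^{\tau/(\log_2\tau)^{C+1}}(n'P)^{O(1)}$, even for $k=2$ only, or for $P=3$ and $\varepsilon=\varepsilon_0$ only.*

*(ii) One with running time $\exp(O(n^{2a-\delta}))$ for $k=2$ and error $n^{1-a}$, where $\delta/2<a\le1/2$ is fixed.*

*(iii) A polynomial one for $k=2$ and error $n/(\log n)^{1/2+\delta}$.*

*(iv) A polynomial one for $P=3$, $k\le(\log n)^{1+\delta}$ and error $\varepsilon_0n$.*

*This holds on instances with $n'=2n$ and $P=O(n^2)$ in which all covariates can be finely balanced. It holds even if the output may have $IM_{1,2}(S)\le c'\tau$, for a sufficiently small constant $c'>0$.*

*Proof.* Run the algorithm on the instance of Theorem 1, stop it at its time bound, and check its output. This decides $\varphi$. By (F1) it suffices to choose parameters that satisfy (2) for large $s$ and make the total time $2^{o(s)}$. By decreasing them slightly, we may take $a$ and $\delta$ rational.

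For (i), take $\tau=\Theta(s\log^Cs)$ and $n=\Theta(\tau)$.

For (ii), take $\varepsilon=1/\lfloor n^a/2\rfloor$ and $n=\Theta((s\log^Cs)^{1/(2a)})$. Then $n^{2a-\delta}=o(s)$.

For (iii) and (iv), take $n=5\cdot2^{\lceil s^{1/(1+\delta/2)}\rceil}=2^{o(s)}$, and round $1/\varepsilon$ in (iii), or $k$ in (iv), down to an integer. Then $\tau$ has order $(\log n)^{1+2\delta}$ or $(\log n)^{1+\delta}$. Both grow faster than $s\log^Cs$. $\square$

The reduction in (ii) is polynomial, so attaining error $n^{1-a}$ is also NP-hard. On the instances of (iv), the method of [8] attains polylogarithmic total imbalance in polynomial time. Keeping the first two covariates optimal raises the attainable error to $\Omega(n)$.

## 4 Network flow formulation of the first stage

We use the minimum cost flow network of [1], modified so that excess samples bypass their level nodes. This bounds the flow through every level node.

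The *main nodes* are two hubs $h_1,h_2$ and the levels $(p,i)$ with $p\in\{1,2\}$ and $\ell_{p,i}>0$. Each control sample $j$ has two *auxiliary nodes* $u_j,v_j$. Node $(1,i)$ has supply $\ell_{1,i}$, and node $(2,i)$ has demand $\ell_{2,i}$. The arc set $E$ consists of the following unit capacity arcs:

- a *selection arc* $u_j\to v_j$ for each $j$, of cost $0$;
- arcs $(1,i)\to u_j$ for $j\in L'_{1,i}$ and $v_j\to(2,i)$ for $j\in L'_{2,i}$, of cost $0$, whenever the level node exists;
- *excess arcs* $h_1\to u_j$ and $v_j\to h_2$ for each $j$, of cost $1$;
- $\ell_{1,i}$ parallel *deficit arcs* $(1,i)\to h_1$ and $\ell_{2,i}$ parallel deficit arcs $h_2\to(2,i)$, of cost $1$.

The network is acyclic, its paths have at most five arcs, and $|E|\le7n'$. A *flow* is a vector in $[0,1]^E$ that meets the supplies and demands. Let $Q$ be the polytope of minimum cost flows. By complementary slackness, $Q$ is obtained from the set of all flows by fixing some arcs at $0$ or $1$. These arcs can be found in polynomial time.

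**Lemma 1.** *The minimum cost is $OPT_1$. The selections defined by the integer points of $Q$ are exactly the first-stage optimal selections.*

*Proof.* An integer flow uses $n$ selection arcs and so defines a selection $S$. At each level, the discrepancy is the number of excess arcs used minus the number of deficit arcs used. So the cost is at least $IM_{1,2}(S)$.

Conversely, given $S$, use exactly as many excess or deficit arcs at each level as its discrepancy requires. Total excess equals total deficit under each covariate. This therefore gives a flow, of cost $IM_{1,2}(S)$. $\square$

For $y\in\mathbb R^E$, let $y_j$ be its value on the selection arc of sample $j$. Let $My$ be the vector with entries $\sum_{j\in L'_{p,i}}y_j$, indexed by the levels of covariates $p\ge3$. Using these entries as level counts extends $\overline{IM}$ to a convex piecewise linear function on $\mathbb R^E$.

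On vectors indexed by these levels we use the inner product
$$\langle\alpha,\alpha'\rangle=\frac1{P-2}\sum_{p,i}\alpha_{p,i}\alpha'_{p,i}$$
and its norm $\|\cdot\|$. The unit vector $\mathbf 1_e$ of any arc satisfies $\|M\mathbf 1_e\|\le1$.

**Lemma 2.** *If $\|M(z-x)\|^2\le n^2/\tau$, then $\overline{IM}(z)\le\overline{IM}(x)+\varepsilon n$.*

*Proof.* There are at most $k(P-2)$ entries. By the triangle and Cauchy–Schwarz inequalities,
$$\overline{IM}(z)-\overline{IM}(x)\le\sqrt k\,\|M(z-x)\|\le\varepsilon n.\qquad\square$$

The *residual graph* of $z\in\{0,1\}^E$ keeps each arc with $z_e=0$ and reverses each arc with $z_e=1$. If $x$ is a flow and $z$ is an integer flow, then $g_e=|x_e-z_e|$ is a circulation in this graph.

Define node weights $b$ by $b_{(p,i)}=\ell_{p,i}$, $b_{h_1}=b_{h_2}=2n$, and $b=0$ on auxiliary nodes. Their total is $6n$. Let $\omega_v=b_v$ at main nodes, and let $\omega_v$ be the outflow of $g$ at auxiliary nodes. The weight of a set is the sum over its nodes.

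**Lemma 3.** *We have $\sum_eg_e\le10n$, and the outflow of $g$ at every node $v$ is at most $\omega_v$. For every node set $Y$,*
$$\omega(Y)\le3b(Y)+D_Y,$$
*where $D_Y$ is the sum of $g$ over the arcs with exactly one end in $Y$.*

*Proof.* The entries of a flow sum to at most $5n$, which gives the first bound. The arcs incident to a main node $v$ carry at most $b_v$ in each of $x$ and $z$. So they carry at most $2b_v$ in $g$, and half of this is outflow.

An auxiliary node is incident to only one selection arc. Hence either all its incoming or all its outgoing residual arcs join it to main nodes. Its outflow is therefore at most the sum of $g$ over its arcs to main nodes. Summed over the auxiliary nodes of $Y$, the arcs to main nodes in $Y$ contribute at most $2b(Y)$. The others contribute at most $D_Y$. $\square$

## 5 Long negative cycles and sparse cuts

The algorithm improves an integer flow along short cycles. The next lemma describes what remains when no short cycle helps.

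**Lemma 4.** *Let $H$ be a directed multigraph on a node set $U$. Some of its nodes are called main, and every walk with two arcs contains a main node. Let $g\ge0$ be a circulation. Let $\omega_v$ be at least the outflow of $g$ at $v$, with $\omega_v\ge1$ at main nodes.*

*Let $\lambda$ be a positive integer. Let $w$ be arc costs such that $\sum_ew_eg_e<0$ and no cycle with at most $10\lambda$ arcs has negative cost. Put $B=\omega(U)$ and $K=1+\ln(B/\lambda)$.*

*Then there is a set $A\subset U$ such that $A$ and $U\setminus A$ each contain at least $\lambda/2$ main nodes, and the flow of $g$ leaving $A$ is at most*
$$\frac{80K^2}{\lambda}\,\min\{\omega(A),\omega(U\setminus A)\}.$$
*For rational data, $A$ can be found in polynomial time.*

*Proof.* **Step 1: reduced costs.** Let $f$ be a minimum cost circulation subject to $0\le f\le g$. Let its cost be $-\beta<0$. Replace $w$ by optimal reduced costs. This changes the cost of no cycle or circulation.

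Now $f_e=0$ whenever $w_e>0$, and $f_e=g_e$ whenever $w_e<0$. So the negative arcs contribute exactly $-\beta$ to $\sum_ew_eg_e$. With $w_e^+=\max\{w_e,0\}$, we get
$$\sum_eg_ew_e^+<\beta. \tag{3}$$

**Step 2: windows.** Decompose $f$ into polynomially many weighted simple cycles, and discard those of cost zero. All arcs on these cycles have nonpositive cost. Each remaining cycle has more than $10\lambda$ arcs, and consecutive main nodes on it are at most three arcs apart. So it has more than $3\lambda$ main nodes. In particular $B\ge\lambda$ and $K\ge1$.

A *window* is a run $v_1,\dots,v_{3\lambda}$ of consecutive main nodes on one of these cycles. It inherits the weight of its cycle. Its *start* is $I=\{v_1,\dots,v_\lambda\}$ and its *end* is $O=\{v_{2\lambda+1},\dots,v_{3\lambda}\}$. Its *slope* is $-1/\lambda$ times the cost of the part of the cycle from $v_\lambda$ to $v_{2\lambda}$.

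Each arc of a cycle lies in this part for exactly $\lambda$ windows of the cycle. Hence the weighted sum of all slopes is $\beta$. Since $f\le g$, the total weight of the windows is at most $B$. The windows whose start contains a given node $v$ have total weight at most $\lambda\omega_v$. The same bound holds for ends.

**Step 3: choice of a slope.** Let $\mu(t)$ be the total weight of the windows of slope at least $t$. Among the positive slopes, choose $\gamma$ to maximize $\gamma\max\{\mu(\gamma),\lambda\}$. Put $V=\max\{\mu(\gamma),\lambda\}\le B$ and $\theta=\gamma V$.

Then $\mu(t)\le\min\{B,\theta/t\}$ for all $t>0$, and $\mu(t)=0$ for $t>\theta/\lambda$. Therefore
$$\beta=\int_0^\infty\mu(t)\,dt\le\theta+\theta\ln(B/\lambda)=K\gamma V .$$
By (3), the numbers $\pi_e=g_ew_e^+/\gamma$ sum to at most $KV$.

Give arc $e$ the length $1+w_e^+/\gamma$. Call a window *steep* if its slope is at least $\gamma$. In a steep window, every walk from $O$ to $I$ has length at least $\lambda$. Indeed, a shorter walk has fewer than $\lambda$ arcs and cost less than $\gamma\lambda$. Returning along the window uses fewer than $9\lambda$ arcs and costs at most $-\gamma\lambda$. The resulting closed walk would contain a negative cycle with fewer than $10\lambda$ arcs.

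**Step 4: removing balls.** Start with $X=\emptyset$. While $\omega(X)<V/4$, we add to $X$ a set with at least $\lambda/2$ main nodes, as follows.

First choose a steep window with $|I\cap X|+|O\cap X|<\lambda/2$. If $X=\emptyset$, any steep window will do. Otherwise $V>4\omega(X)\ge2\lambda$, so the steep windows have total weight $V$. The weighted sum of $|I\cap X|+|O\cap X|$ over them is at most $2\lambda\omega(X)<\lambda V/2$. So such a window exists.

In $H-X$, let $O_r$ be the set of nodes at distance at most $r$ from $O\setminus X$. Let $\partial(r)$ be the flow of $g$ on the arcs of $H-X$ that leave $O_r$. Put
$$\nu(r)=\lambda/2+\int_0^r\partial(t)\,dt .$$
An arc leaves $O_t$ for an interval of values of $t$ no longer than the arc. Also $\omega(O_r)\ge\lambda/2$. Writing $\pi^+(Y)$ for the sum of $\pi_e$ over the arcs with tail in $Y$, we obtain
$$\nu(r)\le2\omega(O_r)+\pi^+(O_r)\le(2+K)B .$$

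If $\partial(r)>(4K/\lambda)\nu(r)$ for all $0\le r<\lambda/2$, then
$$\nu(\lambda/2)\ge(\lambda/2)e^{2K}=(B/2)e^{K+1}>(2+K)B,$$
a contradiction. So some *out-ball* $Y=O_r$ with $r<\lambda/2$ has outgoing flow in $H-X$ at most
$$\frac{4K}\lambda\big(2\omega(Y)+\pi^+(Y)\big). \tag{4}$$

In the same way, distances to $I\setminus X$ give an *in-ball* of radius less than $\lambda/2$. Its incoming flow in $H-X$ satisfies (4), with heads in place of tails. The two balls are disjoint by Step 3. Add the one of smaller $\omega$-weight to $X$, and *charge* the arcs whose flow was bounded in (4).

**Step 5: the cut.** At termination $\omega(X)\ge V/4$. The removed balls are disjoint, so each $\pi_e$ is counted in (4) at most twice. The total flow on charged arcs is thus at most
$$\frac{4K}\lambda\big(2\omega(X)+2KV\big)\le\frac{40K^2}\lambda\,\omega(X). \tag{5}$$

Let $X^+$ be the union of the removed out-balls, and $X^-$ that of the removed in-balls. Every arc leaving $X^+$ is charged. If its head was present when its tail was removed, it was charged then. Otherwise its head lies in an earlier in-ball, which charged it. Symmetrically, every arc entering $X^-$ is charged. Since $g$ is a circulation, (5) bounds the flow leaving either set.

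Let $A$ be the heavier of $X^+$ and $X^-$. Then $\omega(A)\ge\omega(X)/2$, and $A$ contains a ball.

Let $Y$ be the last ball removed. The other ball of that iteration lies in $U\setminus X$. So $U\setminus X$ has at least $\lambda/2$ main nodes and weight at least $\omega(Y)$. Also $\omega(X\setminus Y)<B/4$. It follows that $\omega(U\setminus X)\ge3B/8\ge\omega(X)/2$.

Both sides of the cut therefore have weight at least $\omega(X)/2$, and (5) gives the stated bound.

For the running time, there are polynomially many windows and at most $|U|$ iterations. In each iteration we examine at most $|U|$ balls of each kind. We take the one with the smallest ratio of boundary flow to the expression in parentheses in (4). $\square$

## 6 A nearly matching algorithm for $P\ge3$

Put
$$\lambda=\lfloor n/(55\tau)\rfloor,\qquad \bar K=1+\lceil\log_2(2000\tau)\rceil .$$
If $\lambda<320\bar K^2$, then $n=O(\tau\log^2\tau)$, and we enumerate the at most $(n')^n$ selections. Assume from now on that $\lambda\ge320\bar K^2$. In particular $n/\lambda\le110\tau$.

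Fix a target $T$ for the second stage. A *subproblem* consists of:

- a partition of the nodes into *blocks*;
- values $0$ or $1$ for a set of *fixed* arcs, which includes the arcs fixed in $Q$ and all arcs between different blocks;
- a list of linear inequalities.

The other arcs are *free*. The polytope $R$ of the subproblem consists of the flows $y$ that have the fixed values, satisfy the inequalities, and have $\overline{IM}(y)\le T$. The root subproblem has one block, only the fixed arcs of $Q$, and no inequalities.

For $x\in R$ and an integer flow $z$ with the fixed values, put
$$\Phi(z)=\|M(z-x)\|^2\le4n^2 .$$
Give each free arc of the residual graph of $z$ the cost
$$w_e=2(1-2z_e)\,\langle M(z-x),M\mathbf 1_e\rangle+11\lambda. \tag{6}$$
To *flip* a set of arcs is to replace $z_e$ by $1-z_e$ on it. Flipping a residual cycle of free arcs gives another integer flow with the fixed values.

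**Lemma 5.** *(a) Flipping a negative cycle with at most $10\lambda$ arcs decreases $\Phi$ by at least $1$.*

*(b) Suppose there is no such cycle and $\Phi(z)>55\lambda n$. Then one can find in polynomial time a block $U$ and a set $A\subset U$ with*
$$m:=\min\{b(A),b(U\setminus A)\}\ge\lambda/2,\qquad\sum_{e\in F}|x_e-z_e|\le\frac{960\bar K^2m}\lambda,$$
*where $F$ is the set of free arcs between $A$ and $U\setminus A$.*

*Proof.* (a) Let the cycle $\Gamma$ have $t\le10\lambda$ arcs. Flipping it changes $Mz$ by a vector of norm at most $t$. Expanding the square shows that $\Phi$ changes by at most
$$w(\Gamma)-11\lambda t+t^2<-\lambda t .$$

(b) The circulation $g=|x-z|$ vanishes on fixed arcs, and $(1-2z_e)g_e=x_e-z_e$. By Lemma 3,
$$\sum_ew_eg_e\le-2\Phi(z)+110\lambda n<0 .$$
The restriction of $g$ to each block is a circulation. So its cost is negative in some block $U$.

Apply Lemma 4 to the free residual arcs in $U$, with the weights $\omega$ of Section 4. Only selection arcs join two auxiliary nodes, so every walk with two arcs contains a main node. Lemma 3 gives $\omega(U)\le18n$, and hence $K\le\bar K$. The resulting set $A$ has $m\ge\lambda/2$.

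Put $D=\sum_{e\in F}g_e$ and $m'=\min\{\omega(A),\omega(U\setminus A)\}$. Equal amounts of $g$ enter and leave $A$, so
$$D\le160\bar K^2m'/\lambda\le m'/2 .$$
Lemma 3 gives $m'\le3m+D$, and therefore $m'\le6m$. The bound on $D$ follows. $\square$

A sparse cut gives two cases. If an optimal flow differs from $z$ on few arcs of the cut, we can enumerate its values there. Otherwise it satisfies a linear inequality that $x$ violates.

**Algorithm 1.** For $T=0,\frac1{P-2},\frac2{P-2},\dots,2n$ in turn, process the root subproblem. A subproblem is processed as follows.

1. If $R=\emptyset$, return. Otherwise let $x$ minimize $\sum_ey_e^2$ over $y\in R$.
2. Find an integer flow $z$ with the fixed values. It need not belong to $R$.
3. While a residual cycle of at most $10\lambda$ free arcs has negative cost (6), flip it and recompute the costs.
4. If $\Phi(z)\le55\lambda n$, output the selection defined by $z$ and stop the whole algorithm.
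5. Otherwise obtain $U,A,F,m$ from Lemma 5. Put $t=\lceil960\bar K^2m/\lambda\rceil$ and $D(y)=\sum_{e\in F}|y_e-z_e|$. Process the following children.
   - The *cut child* adds the inequality $D(y)\ge t+1$.
   - There is a *split child* for each 0–1 assignment to $F$ that differs from $z$ on at most $t$ arcs. It fixes these values and replaces $U$ by the blocks $A$ and $U\setminus A$.

The function $D$ is affine on $[0,1]^E$ because $z$ is integral. The flow in step 2 exists by integrality of the flow polytope, since $x$ has the fixed values.

**Lemma 6.** *For each $T$, the search tree has $(n')^{O(\tau\log^3\tau)}$ subproblems.*

*Proof.* Follow a path from the root. The polytopes shrink, so $\sum_ex_e^2$ never decreases. It is at most $5n$.

Suppose $x'$ is the point chosen in a cut child. Then $D(x')\ge D(x)+1$, so $\sum_e(x'_e-x_e)^2\ge1/|E|$. Since $x$ is the point of minimum norm in a convex set containing $x'$,
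$$\sum_e(x'_e)^2\ \ge\ \sum_ex_e^2+\sum_e(x'_e-x_e)^2\ \ge\ \sum_ex_e^2+\frac1{|E|} .$$
The path therefore has at most $5n|E|+1$ cut steps.

At a split, charge $m$ to the nodes on the side of smaller $b$-weight, with $b_v$ charged to node $v$. Each charge to a node at least halves the weight of its block. Block weights lie between $\lambda/2$ and $6n$. So the values $m$ over the splits on the path sum to at most $6n\log_2(12n/\lambda)$. Since $m\ge\lambda/2$, the corresponding values $t\ge1$ sum to
$$O\Big(\bar K^2\,\frac n\lambda\,\log\frac{12n}\lambda\Big)=O(\tau\log^3\tau).$$

A subproblem is determined by the lengths of the runs of cut steps on its path, together with the at most $t$ arcs changed at each split. This is a word of length $O(\tau\log^3\tau)$ over an alphabet of size polynomial in $n'$. $\square$

**Theorem 2.** *For every instance and every rational $0<\varepsilon\le1$, an $\varepsilon$-solution can be found deterministically in time $(n')^{O(\tau\log^3\tau)}P^{O(1)}$, where $\tau=k/\varepsilon^2$.*

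*Proof.* By Lemma 1, some integer point $z^*\in Q$ has $\overline{IM}(z^*)=OPT_2$. For $T=OPT_2$ it lies in the root polytope.

Suppose a subproblem containing $z^*$ reaches step 5. The number $D(z^*)$ is an integer, so $z^*$ lies in the cut child or in one of the split children. The tree is finite, and a subproblem containing $z^*$ is not empty. Hence the search for this $T$ produces an output.

The algorithm thus stops at some $T\le OPT_2$. Its flow $z$ is an integer point of $Q$, so the selection is first-stage optimal. Also $\overline{IM}(x)\le T$ and $\Phi(z)\le55\lambda n\le n^2/\tau$. By Lemma 2 the selection is an $\varepsilon$-solution.

Step 1 takes polynomial time by (F4). Here $R$ is described by polynomially many constraints with small coefficients, using one extra variable per absolute value in $\overline{IM}$. Step 3 makes at most $4n^2$ flips, by Lemma 5(a). Each cycle is found by a Bellman–Ford search for a negative closed walk with at most $10\lambda$ arcs. So each subproblem takes polynomial time, and Lemma 6 gives the bound. $\square$

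Theorem 2 and Corollary 1(ii) together determine the exponent.

**Corollary 2.** *Fix $0<a\le1/2$. Let covariates $3,\dots,P$ be binary, and let $n'$ and $P$ be polynomially bounded in $n$. A first-stage optimal selection with $\overline{IM}(S)\le OPT_2+n^{1-a}$ can be found in time $\exp(n^{2a+o(1)})$. Under ETH, $2a$ cannot be replaced by a smaller constant, already for $n'=2n$ and $P=O(n^2)$.*

## 7 Conclusions

The optimality that network flows provide on two covariates can be retained while any number of further covariates are approximately balanced. Under ETH, the time this takes is exponential in $k/\varepsilon^2$, up to logarithmic factors in the exponent. For binary covariates, this determines the trade-off between time and error for all errors $n^{1-a}$ down to $\sqrt n$.

The logarithmic factors remain open, and they matter for polynomial time. For $k=2$, every fixed $\varepsilon$ is attainable in polynomial time, while $\varepsilon=(\log n)^{-1/2-\delta}$ is not, under ETH. We do not know whether the base $n'$ in Theorem 2 can be replaced by a constant, at the cost of a polynomial factor. That would place the polynomial-time limit at error $n/(\log n)^{1/2+o(1)}$.

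## Appendix A. Relaxing the first stage

Theorem 1 tolerates a first-stage excess of $c\tau$. When $\tau=o(\varepsilon n)$, the next theorem, applied with $\varepsilon/2$, shows that a larger constant multiple of $\tau$ makes the problem polynomial. The idea of cutting long cycles into short paths is from [4, 5]. We give a deterministic version for the present problem.

**Theorem 3.** *One can find in polynomial time a selection $S$ with $IM_{1,2}(S)\le OPT_1+O(\tau)$ and $\overline{IM}(S)\le OPT_2+\varepsilon n+O(\tau)$.*

*Proof.* Put $\lambda=\lfloor n/(90\tau)\rfloor$. If $\lambda<180$, then $n=O(\tau)$ and any selection will do. Otherwise let $x$ minimize $\overline{IM}$ over $Q$, so that $\overline{IM}(x)\le OPT_2$. Define $\Phi$ as before.

For $z\in\{0,1\}^E$, let $\chi(z)=\sum_e\chi_ez_e$ be its cost in the network of Section 4. Let $\eta(z)$ be the sum of its absolute violations of flow balance. Starting from an integer flow, we decrease
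$$\Psi=\Phi+\lambda^2(\chi+4\eta).$$

A move flips a simple residual path or cycle with at most $\lambda$ arcs. No arcs are fixed. The *price* of a move is $4\lambda^2$ times its change in $\eta$, plus the sum over its arcs of
$$(1-2z_e)\big(2\langle M(z-x),M\mathbf 1_e\rangle+\lambda^2\chi_e\big)+2\lambda .$$
A cycle leaves $\eta$ unchanged. A path changes it by $\pm1$ at each end.

As in Lemma 5(a), a move of negative price decreases $\Psi$ by at least $1$. Such a move is found by Bellman–Ford. We first look for cycles. If none is negative, a cheapest walk with at most $\lambda$ arcs between distinct nodes may be taken to be simple. After polynomially many moves, every price is nonnegative.

Now decompose $g=|x-z|$ into weighted residual cycles and paths, where the paths have total weight $\eta/2$ and reduce the violation at both ends. Cut each member with $t>\lambda$ arcs into pieces with at most $\lambda$ arcs, using at most $2t/\lambda$ cuts. Each cut adds at most $2$ to the sum of the changes in $\eta$. Summing the weighted prices of all pieces and uncut members gives
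$$0\le-2\Phi-\lambda^2(\chi+4\eta-OPT_1)+18\lambda\sum_eg_e .$$
The vector $z$ decomposes into at most $n+\eta$ paths of the acyclic network, so $\sum_eg_e\le10n+5\eta$. Since $\lambda\ge180$,
$$2\Phi+\lambda^2(\chi+3\eta-OPT_1)+\lambda^2\eta/2\le180\lambda n. \tag{7}$$

The samples chosen by $z$ have first-stage imbalance at most $\chi+\eta$. Their number differs from $n$ by at most $\eta$. Add or delete at most $\eta$ samples to obtain a selection $S$. Then
$$OPT_1\le IM_{1,2}(S)\le\chi+3\eta,\qquad \overline{IM}(S)\le\overline{IM}(z)+\eta .$$
All three terms on the left of (7) are therefore nonnegative. Hence $\Phi\le90\lambda n\le n^2/\tau$, and both $\eta$ and $\chi+3\eta-OPT_1$ are $O(\tau)$. Lemma 2 completes the proof. $\square$

## References

[1] D. S. Hochbaum, X. Rao, Network flow methods for the minimum covariates imbalance problem, arXiv:2007.06828 (2020).

[2] P. R. Rosenbaum, R. N. Ross, J. H. Silber, Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer, J. Amer. Statist. Assoc. 102 (2007).

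[3] M. Bennett, J. P. Vielma, J. R. Zubizarreta, Building representative matched samples with multi-valued treatments in large observational studies, J. Comput. Graph. Statist. 29 (2020).

[4] S. Arora, A. Frieze, H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Math. Program. 92 (2002).

[5] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, SODA (2011).

[6] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen, New approaches to multi-objective optimization, Math. Program. 146 (2014).

[7] N. Bansal, On a generalization of iterated and randomized rounding, arXiv:1811.01597 (2018).

[8] S. Balasubramanian, B. Kalyanasundaram, M. Velauthapillai, Achieving fairness with hard constraints in scheduling, matching, and matroid intersection, arXiv:2612.47190 (2026).

[9] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).

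[10] Y. Du, Bipartite exact matching in P, arXiv:2604.01571 (2026).

[11] S. D. Pimentel, R. R. Kelz, J. H. Silber, P. R. Rosenbaum, Large, sparse optimal matching with refined covariate balance in an observational study of the health outcomes produced by new surgeons, J. Amer. Statist. Assoc. 110 (2015).

[12] J. J. Sauppe, S. H. Jacobson, E. C. Sewell, Complexity and approximation results for the balance optimization subset selection model for causal inference in observational studies, INFORMS J. Comput. 26 (2014).

[13] D. S. Hochbaum, A. Levin, X. Rao, Algorithms and complexity for variants of covariates fine balance, arXiv:2009.08172 (2020).

[14] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman (1979).

[15] M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, SODA (2011).

[16] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).

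[17] P. D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995).

[18] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, FOCS (2022).

[19] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, SODA (2000).

[20] R. Kannan, S. Vempala, A. Vetta, On clusterings: good, bad and spectral, J. ACM 51 (2004).

[21] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, Network Flows, Prentice Hall (1993).

[22] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001).

[23] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[24] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991).

[25] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986).

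[26] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).

[27] B. Berger, The fourth moment method, SIAM J. Comput. 26 (1997).
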